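# Logarithmic Monotone Paths on 0-1 Polytopes and Delaunay Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Matsui and Tamura proved that a 0-1 polytope of dimension $d$ with $f$ facets has monotone diameter at most $\min\{d,f-d\}$. We replace this bound by the binary logarithm of the number of vertices of the smallest face containing the initial and the optimal vertex. The new bound never exceeds the old one and can be exponentially smaller. It shows that the largest monotone diameter of a 0-1 polytope with $N$ vertices is exactly $\lfloor\log_2N\rfloor$.

The proof applies to every polytope whose vertices carry a metric that is affine in each argument. In particular, it proves the monotone Hirsch conjecture for the Delaunay polytopes of all lattices. For a 0-1 polytope whose vertex set has VC dimension $k\ge1$, we also bound the ordinary (undirected) diameter by $14k\,2^{\log^*k}$, independently of $d$ and $N$. Finally, we show that the logarithmic bound on monotone paths fails for half-integral polytopes.

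## 1 Introduction

The simplex method traces a path along which the objective value never gets worse, so the shortest such path limits what any pivot rule can achieve. For a 0-1 polytope of dimension $d$ with $f$ facets, Naddef [13] bounded the diameter by $\min\{d,f-d\}$. Matsui and Tamura [12] obtained the same bound for monotone paths, and thereby the monotone Hirsch conjecture for this class.

Later work has made such bounds constructive and has considered larger coordinates. Black, De Loera, Kafer and Sanità [3] gave a pivot rule for 0-1 polytopes with at most $d$ non-degenerate steps. Sanità [14] showed that $O(d^3)$ pivots suffice in $R^d$ when degenerate ones are counted. For lattice polytopes in $[0,q]^d$, Kleinschmidt and Onn [10] bounded the diameter by $qd$. Black showed that their monotone diameter is at most $3d$ for $q=2$ [1] and can be exponential for $q=3$ [2]. Deza and Onn [7] gave an $O(d^3)$ bound on the diameter of lattice-free polytopes, which include the Delaunay polytopes. To our knowledge, the bound of [12] has remained the best one for monotone paths on general 0-1 polytopes, and no Hirsch bound has been proved for Delaunay polytopes.

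This paper measures a path against the number of vertices. The closest earlier result is in [12]. Under the exchange condition called Property B there, a coordinatewise monotone path of length $K$ generates $2^K$ distinct vertices. General 0-1 polytopes lack Property B. We show that a shortest monotone path of length $K$ nevertheless forces $2^K$ vertices, all in the smallest face containing its ends.

The proof builds the path from both ends. We find a first edge and a last edge such that the two remaining problems lie in disjoint faces, and we continue in the smaller face. Passing to the smaller of two parts is the halving argument of learning theory (see Littlestone [11]). The new point is that both edges can be chosen to respect the objective function.

Section 2 introduces a metric property shared by 0-1 polytopes and Delaunay polytopes. Section 3 constructs the two edges. Section 4 proves the main result, Theorem 4.2, and treats the case of equality. Section 5 gives bounds for 0-1 polytopes in terms of the Littlestone dimension and the VC dimension. Section 6 contains the half-integral example.

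## 2 A metric property

All polytopes are non-empty and bounded. For a polytope $P\subseteq R^n$, we write $V(P)$ for its vertex set, $N(P)$ for the number of vertices, $d(P)$ for the dimension and $f(P)$ for the number of facets. Logarithms are to base 2.

A *path* of *length* $K$ is a sequence $(x^0,\dots,x^K)$ of distinct vertices in which consecutive ones are adjacent. Given $c\in R^n$, the path is *decreasing* if $cx^0>\dots>cx^K$. As in [12], it is a *monotone path* if $cx^0\ge\dots\ge cx^K$ and $x^K$ minimizes $cx$ over $P$. The *monotone diameter* is the maximum, over all $c$ and $x^0$, of the length of a shortest monotone path. The monotone Hirsch conjecture for $P$ asserts that this is at most $f(P)-d(P)$.

We use three standard facts. The zero set in $P$ of an affine function that is non-negative on $V(P)$ is a face. Two vertices of a face are adjacent on the face if and only if they are adjacent on $P$. A vertex that does not maximize an affine function has a neighbor with a larger value.

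An *affine semimetric* on $P$ is a symmetric function $\Delta:R^n\times R^n\to R$, affine in each argument, such that
$$\Delta(x,x)=0\quad\text{and}\quad\Delta(x,y)\le\Delta(x,z)+\Delta(z,y)\qquad\text{for all }x,y,z\in V(P).$$
These conditions are imposed on vertices only. They imply that $\Delta\ge0$ on pairs of vertices.

**Lemma 2.1** *Let $P\subseteq R^n$ be a 0-1 polytope and $S\subseteq\{1,\dots,n\}$. Then $\Delta_S(x,y)=\sum_{j\in S}(x_j+y_j-2x_jy_j)$ is an affine semimetric on $P$.*

**Proof.** The function is symmetric and affine in each argument. On 0-1 vectors it counts the indices in $S$ at which $x$ and $y$ differ. □

A sphere is *empty* for a lattice $\Lambda\subseteq R^n$ if no point of $\Lambda$ lies strictly inside it. A *Delaunay polytope* is the convex hull of all the lattice points on an empty sphere. The next computation is classical in the theory of hypermetric spaces [6].

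**Lemma 2.2** *Suppose that the vertices of $P$ are points of a lattice lying on an empty sphere. Then the squared Euclidean distance on $V(P)$ extends to an affine semimetric on $P$.*

**Proof.** Let the sphere have center $o$ and radius $r$, and put $\Delta(x,y)=2r^2-2\langle x-o,y-o\rangle$. On the sphere this equals $\|x-y\|^2$. For vertices $x,y,z$, expansion gives
$$\|x-z+y-o\|^2=r^2+\Delta(x,z)+\Delta(z,y)-\Delta(x,y).$$
Since $x-z+y$ is a lattice point, the left side is at least $r^2$. □

We name the common feature of these examples, continuing the lettering of [12].

**Property D:** $P$ has an affine semimetric that is positive on every pair of distinct vertices.

Property D passes to faces. It holds for 0-1 polytopes and Delaunay polytopes. The function in the last proof also gives it for every polytope inscribed in a sphere in which no three vertices form an obtuse triangle. The extension beyond 0-1 polytopes is a proper one, since from dimension six on there are Delaunay polytopes that are not combinatorially equivalent to any 0-1 polytope [7].

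**Lemma 2.3** *If $P$ has Property D, then $N(P)\le2^{d(P)}$, with equality only if $P$ is a parallelotope.*

**Proof.** Danzer and Grünbaum [4] proved this conclusion for every polytope in which any two vertices lie on distinct parallel supporting hyperplanes. Let $x\ne y$ be vertices. By the triangle inequality, the affine function $\Delta(x,\cdot)-\Delta(y,\cdot)$ attains its minimum $-\Delta(x,y)<0$ over $P$ at $x$ and its maximum $\Delta(x,y)$ at $y$. So their theorem applies. □

## 3 Adjacency and intervals

In this section $\Delta$ is any affine semimetric on $P$. We allow it to vanish on distinct vertices, because Section 5 needs that case.

The relation $\Delta(x,y)=0$ partitions $V(P)$ into *classes*. Two vertices of one class have the same distance to every vertex. Under Property D each class is a single vertex. For vertices $x,y$, define the *interval*
$$I(x,y)=\{z\in P\mid\Delta(x,z)+\Delta(z,y)=\Delta(x,y)\}.$$
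The vertices of $I(x,x)$ form the class of $x$. For a 0-1 polytope with the Hamming distance, $I(x,y)$ is obtained by fixing the coordinates in which $x$ and $y$ agree. This is the face used in [12, 13].

**Lemma 3.1** *Let $x,y$ be vertices of $P$.*

*(1) $I(x,y)$ is a face containing $x$ and $y$, and its vertex set is a union of classes.*

*(2) If $z$ is a vertex of $I(x,y)$, then $I(x,z)$ and $I(z,y)$ are contained in $I(x,y)$. Moreover, $\Delta(t,y)=\Delta(t,z)+\Delta(z,y)$ for every vertex $t$ of $I(x,z)$.*

**Proof.** The affine function $\Delta(x,\cdot)+\Delta(\cdot,y)-\Delta(x,y)$ is non-negative on $V(P)$, constant on each class, and zero at $x$ and $y$. This proves (1). For a vertex $t$ of $I(x,z)$,
$$\Delta(x,y)\le\Delta(x,t)+\Delta(t,y)\le\Delta(x,t)+\Delta(t,z)+\Delta(z,y)=\Delta(x,y).$$
Both inequalities are therefore equalities, which gives the assertions about $I(x,z)$. The inclusion for $I(z,y)$ follows by symmetry. □

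The next lemma is one step of the parametric, or shadow vertex, method [8]. That method was applied to 0-1 polytopes in [3].

**Lemma 3.2** *Let $F$ be a polytope and $\varphi$ an affine function that is non-negative and not identically zero on $F$. Let $x$ be a vertex of the face $\{z\in F\mid\varphi(z)=0\}$ that minimizes $cz$ on this face. Then there are a real number $r$ and a neighbor $y$ of $x$ on $F$ such that $\varphi(y)>0$ and*
$$cz-cx\ge r\varphi(z)\quad\text{for all }z\in F,\qquad\text{with equality at }z=y.$$

**Proof.** Let $r$ be the minimum of $(cz-cx)/\varphi(z)$ over the vertices $z$ with $\varphi(z)>0$. The inequality holds at these vertices by the definition of $r$, and at the others by the choice of $x$. The points of equality thus form a face $G$. It contains $x$ and a vertex at which $\varphi$ is positive. Hence $x$ has a neighbor $y$ on $G$ with $\varphi(y)>0$. □

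Call $c$ *generic* if its values on $V(P)$ are distinct. The *best* vertex of a set is then the one with the least value. A pair $(u,v)$ of vertices is *admissible* if $u$ is the best vertex of its class and $v$ is the best vertex of $I(u,v)$. All our upper bounds rest on the following theorem.

**Theorem 3.3** *Let $c$ be generic and let $(u,v)$ be admissible, with $u\ne v$. Then $I(u,v)$ contains a neighbor $w$ of $u$ and a neighbor $y$ of $v$ such that*

*(1) $cw<cu$ and $cv<cy$,*

*(2) the pairs $(w,v)$ and $(u,y)$ are admissible, and*

*(3) the faces $I(w,v)$ and $I(u,y)$ are disjoint.*

**Proof.** Put $F=I(u,v)$. Since $v$ is best in $F$, we have $cv<cu$. So $v$ is not in the class of $u$, that is, $\Delta(u,v)>0$.

First apply Lemma 3.2 to $F$, the vertex $u$ and the function $\Delta(u,\cdot)$. We obtain a number $s$ and a neighbor $w$ of $u$ such that $\Delta(u,w)>0$ and
$$cz-cu\ge s\,\Delta(u,z)\quad(z\in F),\qquad\text{with equality at }z=w.$$
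Taking $z=v$ shows that $s<0$, so $cw<cu$. A vertex $z$ in the class of $w$ lies in $F$ and satisfies $\Delta(u,z)=\Delta(u,w)$, so $cz\ge cw$. Also, $v$ is best in $I(w,v)\subseteq F$. Hence $(w,v)$ is admissible.

Next put
$$\varphi(z)=\Delta(w,z)+\Delta(z,v)-\Delta(w,v).$$
This function is non-negative on $P$, and its zero set in $P$ is $I(w,v)$. Since $w\in I(u,v)$, we have $\varphi(u)=2\Delta(u,w)>0$. Apply Lemma 3.2 to $F$, $v$ and $\varphi$. We obtain a number $r$ and a neighbor $y$ of $v$ such that $\varphi(y)>0$ and
$$cz-cv\ge r\varphi(z)\quad(z\in F),\qquad\text{with equality at }z=y.$$
As $v$ is best in $F$, we have $cy>cv$, and so $r>0$.

Let $z$ be a vertex of $I(u,y)$. By Lemma 3.1, $z\in F$ and $\Delta(z,v)=\Delta(z,y)+\Delta(y,v)$. Therefore
$$\varphi(z)-\varphi(y)=\Delta(w,z)+\Delta(z,y)-\Delta(w,y)\ge0.$$
In particular $\varphi(z)>0$, which proves (3). Furthermore,
$$cz-cv\ge r\varphi(z)\ge r\varphi(y)=cy-cv.$$
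Thus $y$ is best in $I(u,y)$, and $(u,y)$ is admissible. □

## 4 Length of monotone paths

Call a path $(x^0,\dots,x^K)$ *geodesic* if $\sum_{i=1}^K\Delta(x^{i-1},x^i)=\Delta(x^0,x^K)$. By the triangle inequality, every initial segment of a geodesic path is geodesic. For the Hamming distance, a path is geodesic exactly when no coordinate changes twice, that is, when it is a monotone vertex sequence in the sense of [12].

**Lemma 4.1** *Let $\Delta$ be an affine semimetric on $P$, let $c$ be generic, and let $(u,v)$ be admissible. If $I(u,v)$ contains $\nu$ classes, then there is a decreasing geodesic path from $u$ to $v$ on $I(u,v)$ of length at most $\log\nu$.*

**Proof.** We use induction on $\nu$. If $u=v$, take the path of length zero. Otherwise take $w$ and $y$ from Theorem 3.3. The faces $I(w,v)$ and $I(u,y)$ are disjoint and lie in $I(u,v)$, so one of them contains at most $\nu/2$ classes. By induction, the corresponding admissible pair is joined by a decreasing geodesic path of length at most $\log\nu-1$.

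If this path runs from $w$ to $v$, put $u$ in front of it. If it runs from $u$ to $y$, append $v$. The resulting path is decreasing by Theorem 3.3(1), and geodesic because $w,y\in I(u,v)$. □

We can now prove the main result.

**Theorem 4.2** *Let $P$ be a polytope of positive dimension with Property D. Let $c\in R^n$, let $u$ be a vertex, and let $v$ be a vertex minimizing $cx$ over $P$. Let $F$ be the smallest face containing $u$ and $v$. Then there is a geodesic monotone path from $u$ to $v$ whose length $K$ satisfies*
$$K\ \le\ \log N(F)\ \le\ d(F)\ \le\ \min\{d(P),\,f(P)-d(P)\}.$$
*For at least one optimal vertex $v$, the path can also be chosen decreasing.*

**Proof.** Say that $c'$ *refines* $c$ if $cx<cy$ implies $c'x<c'y$ for all vertices $x,y$. Every vector sufficiently close to $c$ refines it. If $c'$ refines $c$, then $c$ is non-increasing along every path that is decreasing for $c'$.

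Choose $a$ such that $v$ is the unique minimizer of $ax$ over $P$. Choose $\varepsilon>0$ such that $c+\varepsilon a$ refines $c$, and a generic $c'$ refining $c+\varepsilon a$. Then $v$ is the best vertex for $c'$. Lemma 4.1, applied to the polytope $F$ and the vector $c'$, gives a geodesic monotone path with $K\le\log N(F)$.

Lemma 2.3 gives $\log N(F)\le d(F)$. For the last inequality we may assume $u\ne v$. Each of $u$ and $v$ lies on at least $d(F)$ facets of $F$, and no facet of $F$ contains both. Hence $d(F)\le f(F)-d(F)$. Passing from a polytope to a facet lowers the dimension by one and the number of facets by at least one. So $f(F)-d(F)\le f(P)-d(P)$. This count of facets is the one used in [12, 13].

For the final assertion, let $a$ instead be the linear part of $\Delta(u,\cdot)$. Choose $\varepsilon$ and $c'$ as before, and let $v$ be the best vertex for $c'$. Then $v$ is optimal for $c$. Along the path given by Lemma 4.1, $c+\varepsilon a$ is non-increasing, while $a$ strictly increases because the path is geodesic. Thus $c$ strictly decreases. □

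**Corollary 4.3** *The monotone Hirsch conjecture holds for every polytope with Property D. In particular, it holds for every Delaunay polytope of a lattice, and for the convex hull of any subset of its vertices.*

For 0-1 polytopes, Theorem 4.2 contains Lemma 5.1 and Theorem 5.2 of [12], including the coordinatewise monotonicity of the path constructed there. When the number of vertices is polynomial in $d$, it gives the bound $O(\log d)$.

As another example, let $g:\{0,1\}^m\to\{0,1\}^p$ be any map. The convex hull of the points $(x,g(x))$ has monotone diameter at most $m$, although its dimension may be exponential in $m$. Taking $c=0$ in Theorem 4.2 gives the same bound for its diameter. This includes the bound $m$ of Del Pia and Xu [5] on the diameter of multilinear polytopes, where the components of $g$ are monomials.

The new bound is attained for every number of vertices.

**Corollary 4.4** *For every $N\ge2$, the largest monotone diameter of a 0-1 polytope with $N$ vertices is $\lfloor\log N\rfloor$.*

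**Proof.** The upper bound follows from Theorem 4.2. Put $K=\lfloor\log N\rfloor$. Take the convex hull of the unit cube on the first $K$ coordinates and the unit vectors of $N-2^K$ further coordinates. Let $c_j=1$ for $j\le K$ and $c_j=K+1$ otherwise. A monotone path from the all-one vertex of the cube stays on the cube, which is a face, and ends at the origin. Its length is $K$. □

**Theorem 4.5** *If $P$ has Property D and its monotone diameter equals $\log N(P)$, then $P$ is a parallelotope.*

**Proof.** By refinement, the monotone diameter is attained for a generic $c$. It suffices to prove the following by induction on $K$. Suppose that $N(P)=2^K$, that $v$ is the best vertex, and that every decreasing path from $u$ to $v$ has length at least $K$. Then $P$ is a $K$-dimensional parallelotope in which $u$ and $v$ are opposite.

The case $K=0$ is trivial. For $K\ge1$, take $w$ and $y$ from Theorem 3.3. Decreasing paths from $w$ to $v$ and from $u$ to $y$ have length at least $K-1$. By Lemma 4.1, the disjoint faces $I(w,v)$ and $I(u,y)$ have at least $2^{K-1}$ vertices each. So they have exactly that many, and they cover $V(P)$. By induction both are $(K-1)$-dimensional parallelotopes, and $w$ is opposite to $v$ in the first.

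Every vertex $z\ne w$ of the parallelotope $I(w,v)$ satisfies $cz<cw$ and has a decreasing path to $v$ of length at most $K-2$. Such a vertex cannot be adjacent to $u$. Hence $u$ has exactly $K$ neighbors, namely $w$ and $K-1$ vertices of $I(u,y)$. It follows that $d(P)\le K$. By Lemma 2.3, $P$ is a $K$-dimensional parallelotope. The assumption on path lengths forces $u$ and $v$ to be opposite. □

## 5 Coordinate projections of 0-1 polytopes

In this section $P$ is a 0-1 polytope of positive dimension. For an index set $S$, let $x_S$ and $P_S$ denote the projections of $x$ and $P$ to the coordinates in $S$. The vertices of $P_S$ are the vectors $x_S$ with $x\in V(P)$.

The *VC dimension* of $P$ is the largest $|S|$ for which $P_S$ is the whole cube $[0,1]^S$. It does not increase on passing to a face or to a coordinate projection.

The *Littlestone dimension* $L(V)$ of a non-empty set $V$ of 0-1 vectors [11] is zero if $|V|=1$. Otherwise
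$$L(V)=1+\max_j\ \min_{b\in\{0,1\}}L(\{x\in V\mid x_j=b\}),$$
where $j$ ranges over the coordinates that are not constant on $V$. By induction, $L$ is monotone under inclusion and $L(V)\le\log|V|$.

We say that $S$ *determines* a vertex $w$ if no other vertex agrees with $w$ on $S$. We use two published results on a 0-1 polytope $P\subseteq R^n$ of VC dimension at most $k$, where $k\ge1$.

**Sauer–Shelah lemma [15, 16].** $N(P)\le\sum_{i=0}^k\binom ni$. This sum is at most $(eM/k)^k$ for every real $M\ge\max\{n,k\}$.

**Theorem of Hu, Wu, Li and Wang [9].** Some vertex of $P$ is determined by at most $40k^2$ coordinates. (Their bound is $39.3752k^2-3.6330k$.)

We first sharpen Theorem 4.2.

**Theorem 5.1** *Let $P$ be a 0-1 polytope of VC dimension $k$, equipped with the Hamming distance, and put $m=\min\{d(P),f(P)-d(P)\}$. The paths in Theorem 4.2 can be chosen so that*
$$K\ \le\ L(V(F))\ \le\ \log N(F)\ \le\ \log\sum_{i=0}^k\binom mi.$$

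**Proof.** In Theorem 3.3 we have $y\notin I(w,v)$, so $w_j=v_j\ne y_j$ for some $j$. Since $y\in I(u,v)$, it follows that $u_j=y_j$. Thus the coordinate $j$ is constant on each of $I(w,v)$ and $I(u,y)$, with different values. By the definition and the monotonicity of $L$, the vertex set of one of these faces has Littlestone dimension at most $L(V(I(u,v)))-1$.

Continue in that face in the proof of Lemma 4.1. Induction on the number of vertices gives a path of length at most $L(V(I(u,v)))$. The proof of Theorem 4.2 then gives $K\le L(V(F))$.

Finally, the projection to some $d(F)\le m$ coordinates is injective on the affine hull of $F$. The Sauer–Shelah lemma for this projection of $F$ gives the last inequality. □

For fixed $k$, the monotone diameter is therefore logarithmic in the Hirsch bound. For special initial vertices, the dependence on $m$ disappears.

**Theorem 5.2** *A 0-1 polytope of VC dimension $k\ge1$ has a vertex $w$ from which, for every $c$, there is a monotone path of length at most $k(\log k+7)$. For generic $c$, there is a decreasing path from the maximizer of $cx$ to its minimizer of length at most $2k(\log k+7)$.*

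**Proof.** Let $S$ determine a vertex $w$, with $|S|\le40k^2$. The classes of $\Delta_S$ correspond to the vertices of $P_S$, so there are at most $(40ek)^k$ of them. The vertex $w$ is alone in its class.

By refinement we may assume that $c$ is generic. Let $v$ be the best vertex of $P$. Then $(w,v)$ is admissible for $\Delta_S$. Lemma 4.1 gives a decreasing path from $w$ to $v$ of length at most $k\log(40ek)\le k(\log k+7)$. For the second assertion, apply this also to $-c$, reverse that path, and join the two paths at $w$. □

For the ordinary diameter, the argument can be iterated.

**Lemma 5.3** *If $S$ determines a vertex $w$ of a 0-1 polytope $P$, then $\operatorname{diam}P\le2\operatorname{diam}P_S$.*

**Proof.** Let $a,b$ be adjacent vertices of $P_S$, and let $x$ be a vertex of $P$ with $x_S=a$. The preimage in $P$ of the edge $[a,b]$ is a face $G$, and each vertex of $G$ projects to $a$ or $b$. Choose $j$ with $a_j\ne b_j$. The vertex $x$ has a neighbor on $G$ with a different $j$-th coordinate, and this neighbor projects to $b$.

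Hence every path on $P_S$ from $x_S$ to $w_S$ lifts to a path on $P$ of the same length starting at $x$. The lifted path ends at $w$, since $S$ determines $w$. So every vertex is within distance $\operatorname{diam}P_S$ of $w$. □

Let $\log^*t$ be the number of times the logarithm must be applied to $t$ to reach a value at most 1.

**Theorem 5.4** *A 0-1 polytope of VC dimension $k\ge1$ has diameter at most $14k\,2^{\log^*k}$.*

**Proof.** For real $t\ge1$, let $g(t)$ be the largest diameter of a 0-1 polytope $Q$ with at most $40kt$ coordinates and VC dimension at most $k$. For such a polytope, the Sauer–Shelah lemma gives
$$\log N(Q)\le k\log(40et)\le k(7+\log t).$$
Theorem 4.2 with $c=0$ therefore gives $g(1)\le7k$.

Some vertex of $Q$ is determined by at most $\log N(Q)$ coordinates. Indeed, while more than one vertex remains, choose a coordinate on which the remaining vertices are not all equal and fix it to a value taken by at most half of them.

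Let $t>1$ and put $t'=\max\{1,\log t\}$. Since $k(7+\log t)\le40kt'$, Lemma 5.3 gives $g(t)\le2g(t')$. As $\log^*t'=\log^*t-1$, induction yields $g(t)\le7k\,2^{\log^*t}$.

By the theorem of [9] and Lemma 5.3, every 0-1 polytope of VC dimension $k$ has diameter at most $2g(k)$. □

The $k$-cube has diameter $k$, so Theorem 5.4 is optimal up to the factor $14\cdot2^{\log^*k}$. Fixing the determining coordinates one at a time would give only a quadratic bound, since a recent preprint [17] shows that the order $k^2$ in [9] cannot be lowered.

## 6 Discussions

For undirected paths, a bound logarithmic in the number of vertices follows from a small change to the argument of Kleinschmidt and Onn [10], and it may well be folklore. Let $P$ be a lattice polytope in $[0,q]^n$. The two faces on which a non-constant coordinate is extremal are disjoint, and every vertex reaches the one with fewer vertices in at most $q$ steps. By induction, $\operatorname{diam}P\le2q\log N(P)$.

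That argument ignores the objective function, and its conclusion is false for monotone paths as soon as $q=2$. The following example shows this. Like Black's construction for $q=3$ [2], it destroys shortcuts by adding directions in which the objective gets worse. Up to translation and scaling, it is half-integral.

**Theorem 6.1** *For every $n\ge2$ there is a polytope with at most $(n^2+n+2)/2$ vertices, all in $\{-1,0,1\}^n$, whose monotone diameter is at least $n$.*

**Proof.** Let $e^1,\dots,e^n$ be the unit vectors. Put $w^i=e^1+\dots+e^i$, with $w^0=0$, and $r^j=e^{j+1}-e^j$. Let $P$ be the convex hull of the points
$$w^i\quad(0\le i\le n)\qquad\text{and}\qquad w^i+r^j\quad(0\le i<j\le n-1).$$
These are $(n^2+n+2)/2$ points of $\{-1,0,1\}^n$. The origin is a vertex, since it is the unique minimizer of $\sum_jjx_j$. Let $c_j=j-n-1$. Then $ce^j<0$ and $cr^j=1$, so $w^n$ is the unique minimizer of $cx$.

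Suppose that a monotone path is at a vertex $w^i$ with $i<n$, and let $z$ be its next vertex. Since $cz\le cw^i$, we have $z=w^s$ or $z=w^s+r^j$ for some $s>i$, with $j>s$ in the second case. The cone $C$ generated by $P-w^i$ contains $e^{i+1}$ and every $r^l$ with $l>i$. It therefore contains every $e^l$ with $l>i$. Consequently
$$z-w^i=e^{i+1}+h,\qquad\text{where }h\in C\text{ and }h_{i+1}=0.$$
As $z$ is adjacent to $w^i$, the vector $z-w^i$ spans an extreme ray of $C$. This forces $h=0$, so $z=w^{i+1}$. The only monotone path from the origin is thus $(w^0,\dots,w^n)$. □

Our results assert the existence of short paths. The construction uses an optimal vertex and compares the sizes of two faces, so it is not an efficient pivot rule. It also concerns bounded polyhedra only. Unbounded polyhedra with 0-1 vertices can have exponential diameter [2].

Two questions remain open. We do not know whether the factor $2^{\log^*k}$ in Theorem 5.4 can be removed. We also do not know whether the monotone diameter of a 0-1 polytope is bounded by a function of its VC dimension alone. Theorem 5.2 gives such a bound only for the initial vertices specified there.
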